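\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.3cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\Hca}{\mathcal H}
\newcommand{\E}[1]{\mathbb E\left[#1\right]}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\conv}{\leq_{\mathrm{conv}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Yh}{\widehat Y}
\newcommand{\dd}{\,\mathrm d}

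\title[H\"older norms of martingales]{A deviation inequality for H\"older norms of martingales, and its converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We bound the tail of the H\"older norm of the polygonal line built on a square integrable martingale, for any non-decreasing modulus $\rho$, by an explicit functional of the law of the size of an increment. For each square integrable law and each modulus, stationary ergodic martingale differences attain this bound (capped at one) up to absolute constants when the sample is large. For continuous moduli such that $\rho(t)\to0$ and $\rho(t)/\sqrt t\to\infty$ at zero, we deduce a necessary and sufficient condition on a square integrable law for the H\"olderian invariance principle to hold for all stationary ergodic martingale differences whose absolute value has this law. An upper bound for degenerate $U$-statistics also follows.
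\end{abstract}
\maketitle

\section{Deviation inequalities for H\"older norms}

\subsection{Goal of the paper}

Let $(D_i)_{i\geq1}$ be real square integrable martingale differences and $S_k:=D_1+\dots+D_k$. Let $W_n$ be the polygonal line with vertices $(k/n,S_k/\sqrt n)$, $0\leq k\leq n$. For a non-decreasing function $\rho\colon(0,1]\to(0,+\infty]$, put
\[
\norm{w}_\rho:=\abs{w(0)}+\sup_{0\leq s<t\leq1}\frac{\abs{w(t)-w(s)}}{\rho(t-s)}.
\]
For non-negative random variables, $Z\conv Z'$ means that $\E{\varphi(Z)}\leq\E{\varphi(Z')}$ for all convex non-decreasing $\varphi\colon\R_+\to\R_+$.

Giraudo's study of $U$-statistics \cite{GirU} rests on two auxiliary results. The first is a tail bound for martingales such that $D_i^2\conv Y^2$ for a fixed random variable $Y$ (Proposition~2.3 there). The second is a tightness criterion in H\"older spaces which needs no stationarity (Proposition~1.14). Taken together, they show that the martingale property and the one-dimensional laws of the increments already force some regularity on $W_n$. We ask how much:
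\begin{quote}
\emph{Given only the law of $Y$, how large can $\PP\{\norm{W_n}_\rho>x\}$ be, and for which moduli $\rho$ must $(W_n)_{n\geq1}$ be tight?}
\end{quote}

For i.i.d. increments distributed as $Y$, and for a class of regularly varying moduli, Ra\v ckauskas and Suquet \cite{RS} proved that the invariance principle for $\norm{\cdot}_\rho$ is equivalent to
\begin{equation}\label{eq:RS}
\forall A>0,\quad\lim_{t\to+\infty}t\,\PP\ens{\abs Y>A\sqrt t\,\rho(1/t)}=0 .
\end{equation}
For stationary martingale differences and $\rho(t)=t^\alpha$, it is shown in \cite{GirH} that a moment of order $1/(1/2-\alpha)$ is sufficient and, by an example, that \eqref{eq:RS} is not. Sufficient conditions for other moduli come from the exponential inequalities of \cite{GirU,GirO}. We answer the first half of the question up to absolute constants, and the second half exactly.

Both answers involve the following transform. Throughout, $Y$ is square integrable and not almost surely zero. For $u>0$, let
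\begin{equation}\label{eq:defJ}
Q(u):=\inf\ens{t\geq0:\PP\ens{\abs Y>t}\leq u},\qquad
J(u):=\int_u^{+\infty}Q(v)^2\frac{\mathrm dv}v,\qquad
\Yh:=\sqrt{J(\xi)},
\end{equation}
where $\xi$ is uniform on $(0,1)$. The functions $Q$ and $J$ vanish on $[1,+\infty)$. Moreover, $J$ is continuous and tends to $+\infty$ at $0$, so $\Yh$ is unbounded. By Fubini's theorem, $\mathbb E[\Yh^2]=\E{Y^2}$.

Our upper bounds need the convex domination only on average:
\begin{equation}\label{eq:dom}
\frac1n\sum_{i=1}^n\E{\varphi\pr{D_i^2}}\leq\E{\varphi\pr{Y^2}}
\quad\text{for all convex non-decreasing }\varphi\colon\R_+\to\R_+ .
\end{equation}
Every square integrable martingale satisfies \eqref{eq:dom} with $Y=D_I$, where $I$ is an independent index, uniform on $\ens{1,\dots,n}$.

\subsection{Statement for partial sums}

\begin{Theorem}\label{thm:sum}
Assume \eqref{eq:dom}. Then for all $x\geq0$,
\begin{equation}\label{eq:sum}
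\E{\pr{\frac{\abs{S_n}}{\sqrt n}-x}_+^2}\leq\E{\pr{\Yh^2-\frac{x^2}2}_+}.
\end{equation}
Moreover, $S_n^2/n\conv3\Yh^2$.
\end{Theorem}

\begin{Remark}
If $Y=D_I$, equality holds in \eqref{eq:sum} at $x=0$. If $Y=1$, the right hand side is $e^{-x^2/2}$, so by the central limit theorem the factor $1/2$ cannot be increased.
\end{Remark}

\begin{Remark}
The inequalities of \cite{LV,FGL,GirU} cut the increments, or their quadratic variation, at a single level. Roughly speaking, this replaces $J(u)$ by its upper bound $Q(u)^2\ln(1/u)$. The Nagaev type inequality of \cite{GirN} avoids this loss for polynomial tails, but it has only polynomial decay. The dual Hardy operator in \eqref{eq:defJ} also appears in the distributional Burkholder--Gundy inequality of \cite{JSWZ}. There it acts on the square function rather than on its square, which gives exponential instead of Gaussian tails for bounded increments.
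\end{Remark}

\subsection{Statement for H\"older norms}

The modulus enters through the generalized inverse of $t\mapsto\sqrt t\rho(1/t)$, namely
\begin{equation}\label{eq:defN}
N_\rho(y):=\sup\ens{1/\delta:\ 0<\delta\leq1,\ \rho(\delta)\leq y\sqrt\delta},\qquad y\geq0,
\end{equation}
with $\sup\emptyset=0$. For instance, if $\rho(t)=t^\alpha$ with $0\leq\alpha<1/2$, then $N_\rho(y)=y^{1/(1/2-\alpha)}\mathbf 1\ens{y\geq1}$.

\begin{Theorem}\label{thm:upper}
Let $\rho\colon(0,1]\to(0,+\infty]$ be non-decreasing and assume \eqref{eq:dom}. Then for all $x>0$,
\begin{equation}\label{eq:upper}
\PP\ens{\norm{W_n}_\rho>34x}\leq\E{N_\rho\big(\Yh/x\big)}.
\end{equation}
\end{Theorem}

This inequality can be reversed for each law, each modulus and each level.

\begin{Theorem}\label{thm:lower}
Let $\rho\colon(0,1]\to(0,+\infty]$ be non-decreasing and let $x>0$. For every sufficiently large $n$ (depending on $Y$, $\rho$ and $x$), there is a strictly stationary ergodic sequence of martingale differences such that $\abs{D_1}$ has the law of $\abs Y$ and
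\begin{equation}\label{eq:lower}
\PP\ens{\norm{W_n}_\rho>x/10}\geq10^{-3}\min\ens{1,\E{N_\rho\big(\Yh/x\big)}}.
\end{equation}
\end{Theorem}

\begin{Remark}
In the lower bound of \cite{FGL}, the size of the increments is drawn once and for all. In our construction it is raised in stages, each stage being entered only if the martingale has climbed during the previous one. This is how all the quantiles in the integral $J$ come to contribute. We have not tried to optimize the numerical constants.
\end{Remark}

\subsection{Application to the weak invariance principle in H\"older spaces}\label{sub:wip}

In this subsection, $\rho\colon(0,1]\to(0,+\infty)$ is continuous, non-decreasing and such that
\begin{equation}\label{eq:rho}
\lim_{t\to0}\rho(t)=0,\qquad\lim_{t\to0}\rho(t)/\sqrt t=+\infty .
\end{equation}
Regular variation is not assumed. Let
\[
\omega_\rho(w,\delta):=\sup_{0<t-s\leq\delta}\frac{\abs{w(t)-w(s)}}{\rho(t-s)}.
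\]
The functions $w\colon[0,1]\to\R$ such that $\omega_\rho(w,\delta)\to0$ as $\delta\to0$ form a separable Banach space $\Hca^o_\rho$ for the norm $\norm\cdot_\rho$.

\begin{Theorem}\label{thm:wip}
Let $\rho$ be continuous, non-decreasing and satisfy \eqref{eq:rho}, and let $0<\E{Y^2}<+\infty$. The following assertions are equivalent.
\begin{enumerate}
\item[(i)] For all $A>0$, $\mathbb E\big[N_\rho(A\Yh)\big]<+\infty$.
\item[(ii)] For all martingale differences such that $D_i^2\conv Y^2$ for each $i$, the sequence $(W_n)_{n\geq1}$ is tight in $\Hca_\rho^o$.
\item[(iii)] For all strictly stationary ergodic martingale differences such that $\abs{D_1}$ has the law of $\abs Y$, the sequence $(W_n)_{n\geq1}$ converges in distribution in $\Hca_\rho^o$ to $\norm Y_2$ times a standard Brownian motion.
\end{enumerate}
\end{Theorem}

For the usual moduli, condition (i) can be written in terms of $Y$ itself.

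\begin{Corollary}\label{cor:examples}
Let $\rho$ and $Y$ be as in Theorem~\ref{thm:wip}.
\begin{enumerate}
\item If $N_\rho(2y)=O(N_\rho(y))$ as $y\to+\infty$, then \textup{(i)} is equivalent to $\E{N_\rho(\abs Y)}<+\infty$. For $\rho(t)=t^\alpha$, $0<\alpha<1/2$, this reads $\mathbb E\big[\abs Y^{1/(1/2-\alpha)}\big]<+\infty$.
\item If $\rho(t)=\sqrt t\,(\ln(1/t))^\beta$ near $0$, with $\beta>1/2$, then \textup{(i)} is equivalent to
\begin{equation}\label{eq:log}
\forall A>0,\quad\E{\exp\pr{A\abs Y^{1/(\beta-1/2)}}}<+\infty .
\end{equation}
\item If $\rho(t)=\sqrt t\exp\pr{(\ln(1/t))^\gamma}$ near $0$, with $0<\gamma<1$, then \textup{(i)} is equivalent to
\begin{equation}\label{eq:intermediate}
Q(e^{-s})=o\pr{s^{-(1-\gamma)/2}\exp(s^\gamma)},\qquad s\to+\infty .
\end{equation}
\end{enumerate}
\end{Corollary}

\begin{Remark}
The three cases compare with earlier results as follows.
\begin{itemize}
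\item For $\rho(t)=t^\alpha$, sufficiency in the stationary case is in \cite{GirH}. We find that \emph{every} square integrable law without the moment of order $1/(1/2-\alpha)$ carries a counterexample.
\item Condition \eqref{eq:log} is the sufficient condition of \cite[Theorem~1.16]{GirU} with $r=1$. It is stronger than \eqref{eq:RS}, which corresponds to the exponent $1/\beta$, and yet it is necessary for martingales. For Gaussian marginals, independence gives the invariance principle for all $\beta>1/2$, whereas (iii) holds if and only if $\beta>1$.
\item In the third case, \eqref{eq:RS} amounts to \eqref{eq:intermediate} without the power of $s$, while a single truncation as in \cite{GirU} leads to the factor $s^{-1/2}$. The exact condition lies strictly between the two.
\end{itemize}
\end{Remark}

\begin{Remark}
Our counterexamples have symmetric marginals. Theorem~\ref{thm:wip} thus settles the problem when the law of $\abs{D_1}$ is prescribed, or when a symmetric law is prescribed for $D_1$. For a prescribed asymmetric law of $D_1$, we only claim that (i) is sufficient.
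\end{Remark}

\subsection{Application to $U$-statistics}

The last assertion of Theorem~\ref{thm:sum} is again a convex domination, so it can be iterated along the induction on the order used in \cite{GirU}. Put $Y_0:=Y$ and $Y_{k+1}:=\widehat{Y_k}$. For $r\geq1$, the variable $Y_r^2$ has the law of
\[
\frac1{(r-1)!}\int_\xi^1Q(u)^2\pr{\ln(u/\xi)}^{r-1}\frac{\mathrm du}u .
\]

\begin{Corollary}\label{cor:U}
Let $(X_i)_{i\geq1}$ be independent. For $\mathbf i=(i_1<\dots<i_r)$, let $H_{\mathbf i}$ be a measurable function of $(X_{i_1},\dots,X_{i_r})$ such that $H_{\mathbf i}^2\conv Y^2$ and $\E{H_{\mathbf i}\mid X_j,\,j\neq i_k}=0$ for $1\leq k\leq r$. Let $U_m:=\sum_{i_r\leq m}H_{\mathbf i}$, and let $\sigma_n$ be the polygonal line with vertices $(m/n,n^{-r/2}U_m)$. Then for all non-decreasing $\rho$, all $n\geq1$ and all $x>0$,
\[
\PP\ens{\norm{\sigma_n}_\rho>34\cdot3^{(r-1)/2}x}\leq\E{N_\rho(Y_r/x)}.
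\]
\end{Corollary}

The kernels may depend on $\mathbf i$ and need not be symmetric. No converse is claimed here. For a fixed symmetric kernel, i.i.d. data and $\rho(t)=t^\alpha$, a weak moment is already enough for tightness \cite[Theorem~2.3]{GirB}.

\section{Proofs}

We write $q:=Q^2$. Recall that $q(\xi)$ has the law of $Y^2$.

\subsection{Proof of Theorem~\ref{thm:sum}}

The argument has three steps.
\begin{enumerate}
\item We build from the law of $Y$ a function $f$ which plays the role of the exponential in Azuma's inequality.
\item We add the increments one at a time with a second order expansion, as Rio \cite{Rio} does for $\mathbb L^p$ norms. The norm is replaced by a functional of the type called optimized certainty equivalent in \cite{BT}.
\item We choose the parameters so as to obtain a bound on a truncated second moment, a quantity used by Bentkus \cite{Ben} for bounded increments.
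\end{enumerate}

\subsubsection{The test function}

Fix $p\in(0,1)$ such that $J(p)>0$. For $z\in\R$ and $v\geq0$, define
\begin{equation}\label{eq:deff}
f(z):=\frac12\int_p^{+\infty}(z-J(u))_+^2\frac{\mathrm du}{u^2},\qquad
\psi(v):=\int_p^{+\infty}(v-q(u))_+\frac{\mathrm du}{u^2}.
\end{equation}
Both functions are convex and non-decreasing, and $0\leq\psi(v)\leq v/p$. The derivative $f'$ is $1/p$-Lipschitz, $f$ and $f'$ vanish exactly on $(-\infty,0]$, and
\begin{equation}\label{eq:flower}
f(z)\geq\frac1{2p}(z-J(p))_+^2 .
\end{equation}
Let $\Phi(u):=\int_0^uq(v)\dd v$. Then $\E{(Y^2-q(u))_+}=\Phi(u)-uq(u)$, and the quotient of this quantity by $u^2$ is the derivative of $-\Phi(u)/u$ almost everywhere. This gives the first equality below, and Fubini's theorem gives the second:
\begin{equation}\label{eq:Epsi}
p\,\E{\psi(Y^2)}=\Phi(p)=\int_0^p(J(u)-J(p))\dd u=\E{\big(\Yh^2-J(p)\big)_+}.
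\end{equation}

\begin{Lemma}\label{lem:taylor}
For $a\geq0$, let $F_a(x):=f(\abs x-a)$. Then $F_a$ is differentiable, $\abs{F_a'(x)}\leq\abs x/p$, and for all real $x$, $d$ and $h$,
\[
F_a(x+hd)\leq F_a(x)+hdF_a'(x)+\frac{h^2}2\pr{f'(\abs x-a)+\psi(d^2)+\frac{\abs{hd}}p}.
\]
\end{Lemma}

\begin{proof}
Let $g(z):=\int_p^{+\infty}\mathbf 1\ens{J(u)<z}u^{-2}\dd u$. For $b\geq0$, the function $x\mapsto\frac12(\abs x-b)_+^2$ has a $1$-Lipschitz derivative and vanishes on $[-b,b]$. Its first order Taylor remainder between $x$ and $x+y$ is therefore at most $\frac12y^2\mathbf 1\ens{\abs x+\abs y>b}$. We take $b=a+J(u)$ and integrate with respect to $u^{-2}\dd u$. This gives the bound on $F'_a$ and
\[
F_a(x+hd)\leq F_a(x)+hdF_a'(x)+\frac{h^2}2d^2g(\abs x+\abs{hd}-a).
\]
Since $f'$ is $1/p$-Lipschitz, it remains to show that
\begin{equation}\label{eq:young}
d^2g(z)\leq f'(z)+\psi(d^2),\qquad z\in\R .
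\end{equation}
This is clear for $z\leq0$. For $z>0$, the set $\ens{u>p:J(u)<z}$ is an interval $(u_0,+\infty)$ with $J(u_0)\leq z$. Hence
\[
f'(z)\geq\int_{u_0}^{+\infty}(J(u_0)-J(u))\frac{\mathrm du}{u^2}=\int_{u_0}^{+\infty}q(u)\frac{\mathrm du}{u^2}.
\]
We get \eqref{eq:young} by integrating $d^2\leq q(u)+(d^2-q(u))_+$ over $(u_0,+\infty)$ with respect to $u^{-2}\dd u$.
\end{proof}

\subsubsection{An additive inequality}

The next bound involves no domination. Its right hand side is additive in the increments, which will allow us to sum it over blocks.

\begin{Proposition}\label{prop:additive}
For all square integrable martingale differences $D_1,\dots,D_\ell$,
\begin{equation}\label{eq:additive}
\E{\pr{\abs{S_\ell}-\sqrt{2\ell J(p)}}_+^2}\leq p\sum_{i=1}^\ell\E{\psi\pr{D_i^2}}.
\end{equation}
\end{Proposition}

\begin{proof}
Let $\lambda,\eta>0$. For $X\in\mathbb L^2$, put
\[
R(X):=\min_{a\geq0}\ens{\eta a+\E{f(\abs X-a)}}.
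\]
The function of $a$ under the minimum is convex, continuously differentiable and tends to $+\infty$. The minimum is thus attained, and each minimizer satisfies
\begin{equation}\label{eq:foc}
\E{f'(\abs X-a)}\leq\eta .
\end{equation}

Fix $i$ and let $\phi(\theta):=R(\lambda S_{i-1}+\theta D_i)$. Choose a minimizer $a_\theta$ for each $\theta$, and use it as a competitor at $\theta+h$. By Lemma~\ref{lem:taylor} and \eqref{eq:foc}, for all real $h$,
\[
\phi(\theta+h)\leq\phi(\theta)+hb_\theta+\frac{h^2}2K_h,\qquad
K_h:=\eta+\E{\psi(D_i^2)}+\frac{\abs h}p\E{\abs{D_i}},
\]
where $b_\theta:=\E{D_iF'_{a_\theta}(\lambda S_{i-1}+\theta D_i)}$. The martingale property gives $b_0=0$. Consequently,
\[
\phi(h)-\phi(0)\leq h^2K_h/2,\qquad\phi(\theta+h)-2\phi(\theta)+\phi(\theta-h)\leq h^2K_h .
\]
By induction on $j\geq0$, $\phi((j+1)h)-\phi(jh)\leq(j+1/2)h^2K_h$, so that $\phi(mh)-\phi(0)\leq m^2h^2K_h/2$. Taking $h=\lambda/m$ and letting $m\to\infty$, we obtain
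\[
R(\lambda S_i)\leq R(\lambda S_{i-1})+\frac{\lambda^2}2\pr{\eta+\E{\psi(D_i^2)}}.
\]
As $R(0)=0$, it follows that for every $\eta>0$,
\begin{equation}\label{eq:Rbound}
R(\lambda S_\ell)\leq\eta\bar a+\frac{\lambda^2}2\sum_{i=1}^\ell\E{\psi(D_i^2)},\qquad\bar a:=\frac{\ell\lambda^2}2 .
\end{equation}

We claim that
\begin{equation}\label{eq:fbound}
\E{f(\lambda\abs{S_\ell}-\bar a)}\leq\frac{\lambda^2}2\sum_{i=1}^\ell\E{\psi(D_i^2)}.
\end{equation}
Take $\eta:=\E{f'(\lambda\abs{S_\ell}-\bar a)}$. If $\eta=0$, the left hand side of \eqref{eq:fbound} vanishes. Otherwise, by convexity, $\bar a$ is a minimizer in the definition of $R(\lambda S_\ell)$, and \eqref{eq:fbound} is the same as \eqref{eq:Rbound}.

By \eqref{eq:flower} and \eqref{eq:fbound},
\[
\E{\pr{\abs{S_\ell}-\frac{\ell\lambda}2-\frac{J(p)}\lambda}_+^2}\leq p\sum_{i=1}^\ell\E{\psi(D_i^2)},
\]
and the choice $\lambda=\sqrt{2J(p)/\ell}$ gives \eqref{eq:additive}.
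\end{proof}

\subsubsection{Conclusion}

For $x>0$, choose $p$ such that $J(p)=x^2/2$. Then \eqref{eq:sum} follows from \eqref{eq:additive} with $\ell=n$, from \eqref{eq:dom} with $\varphi=\psi$, and from \eqref{eq:Epsi}. The case $x=0$ follows by monotone convergence.

Now let $t\geq0$, $G:=\ens{S_n^2/n>t}$ and $p:=\PP(G)$, and assume that $p>0$. We apply \eqref{eq:sum} with $x=\sqrt{2J(p)}$; its right hand side equals $\Phi(p)$, also when $J(p)=0$. The Minkowski and Cauchy--Schwarz inequalities give
\[
\E{\frac{S_n^2}n\mathbf 1_G}\leq\pr{\sqrt{2pJ(p)}+\sqrt{\Phi(p)}}^2\leq3\pr{pJ(p)+\Phi(p)}=3\int_0^pJ(u)\dd u .
\]
Hence $\E{(S_n^2/n-t)_+}\leq\int_0^p(3J(u)-t)\dd u\leq\mathbb E\big[(3\Yh^2-t)_+\big]$. The inequality between the extreme terms is trivial when $p=0$. It thus holds for all $t\geq0$, which is equivalent to $S_n^2/n\conv3\Yh^2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

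We first treat the moduli $t\mapsto\max\ens{a,\lambda t}^{1/2}$, then reduce a general modulus to a sparse family of these.

\subsubsection{Elementary moduli}

For $a,\lambda>0$, let $E(a,\lambda)$ be the event that
\[
\abs{W_n(t)-W_n(s)}^2>\max\ens{a,\lambda(t-s)}\quad\text{for some }0\leq s<t\leq1 .
\]

\begin{Lemma}\label{lem:elementary}
Under \eqref{eq:dom}, $\PP(E(a,\lambda))\leq\frac2a\,\mathbb E\big[(144\Yh^2-\lambda)_+\big]$.
\end{Lemma}

\begin{proof}
Replace $D_i$ by $0$ for $i>n$, and let $S(\cdot)$ be the linear interpolation of $(S_k)_{k\geq0}$. For $\ell\in\ens{1,2,4,\dots}$ and $k\geq0$, put
\[
M_{\ell,k}:=\max_{1\leq i\leq\ell}\abs{S_{k\ell+i}-S_{k\ell}}.
\]
Let $\ell_0$ be the least element of $\ens{1,2,4,\dots}$ such that $\lambda\ell_0>na/2$. We claim that
\begin{equation}\label{eq:inclusion}
E(a,\lambda)\subset\bigcup_{\ell\geq\ell_0}\bigcup_{k\geq0}\ens{M_{\ell,k}^2>\lambda\ell/18}.
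\end{equation}
On $E(a,\lambda)$, there are real numbers $s<t$ such that $\abs{S(t)-S(s)}^2>\max\ens{na,\lambda(t-s)}$. Let $\ell$ be the least power of two which is at least $\max\ens{\ell_0,t-s}$.
\begin{itemize}
\item If $\ell=1$, the bound $\abs{S(t)-S(s)}\leq(t-s)\max_i\abs{D_i}$ shows that $\max_iD_i^2>\lambda$.
\item If $\ell\geq2$, then either $\ell=\ell_0$ and $na\geq\lambda\ell$, or $t-s>\ell/2$. In both cases $\abs{S(t)-S(s)}^2>\lambda\ell/2$. The interval $[s,t]$ lies in two consecutive blocks of length $\ell$, so $\abs{S(t)-S(s)}\leq3\max_kM_{\ell,k}$.
\end{itemize}
This proves \eqref{eq:inclusion}.

Choose $p$ such that $J(p)=\lambda/144$. If $M_{\ell,k}^2>\lambda\ell/18$, then $\big(M_{\ell,k}-\sqrt{2\ell J(p)}\big)_+^2>\lambda\ell/72$. Doob's maximal inequality and Proposition~\ref{prop:additive} give
\[
\PP\ens{M_{\ell,k}^2>\lambda\ell/18}\leq\frac{72p}{\lambda\ell}\sum_{i=k\ell+1}^{(k+1)\ell}\E{\psi(D_i^2)}.
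\]
We sum over $k$, using $\psi(0)=0$, \eqref{eq:dom} and \eqref{eq:Epsi}, and then over $\ell\geq\ell_0$. This yields
\[
\PP(E(a,\lambda))\leq\frac{144n}{\lambda\ell_0}\E{\big(\Yh^2-\lambda/144\big)_+}\leq\frac{288}a\E{\big(\Yh^2-\lambda/144\big)_+}.\qedhere
\]
\end{proof}

\subsubsection{General moduli}

We shall use the implication
\begin{equation}\label{eq:Nproperty}
\rho(\delta)\leq y\sqrt\delta\quad\Longrightarrow\quad N_\rho(y)\geq y^2/\rho(\delta)^2 .
\end{equation}
It holds because $\delta':=\rho(\delta)^2/y^2\leq\delta$ satisfies $\rho(\delta')\leq\rho(\delta)=y\sqrt{\delta'}$.

Since $N_{c\rho}(y)=N_\rho(y/c)$, it is enough to prove that $\PP\{\norm{W_n}_\rho>1\}\leq\mathbb E[N_\rho(34\Yh)]$. As $\Yh$ is unbounded, we may assume that $N_\rho$ is finite everywhere.

For each $\delta$ such that $\rho(\delta)<+\infty$, round both coordinates of $(\rho(\delta)^2,\rho(\delta)^2/\delta)$ down to integer powers of $2$. Let $\mathcal P$ be the set of the pairs $(a,\lambda)$ obtained in this way. Then $\{\norm{W_n}_\rho>1\}$ is contained in the union of the events $E(a,\lambda)$ over $\mathcal P$.

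If $(a,\lambda)\in\mathcal P$ comes from $\delta$ and $\lambda<z$, then $\rho(\delta)^2<2a$ and $\rho(\delta)^2\leq8z\delta$. By \eqref{eq:Nproperty},
\begin{equation}\label{eq:pair}
4z/a\leq N_\rho\big(\sqrt{8z}\big).
\end{equation}
Together with $a\leq\lambda$, this shows that only finitely many elements of $\mathcal P$ lie below a given one in the coordinatewise order. The event $E(a,\lambda)$ decreases in each argument, so the union can be restricted to the set $\mathcal P_0$ of minimal elements of $\mathcal P$.

The first coordinates of the elements of $\mathcal P_0$ are distinct powers of $2$. A sum of terms $1/a$ over a part of $\mathcal P_0$ is therefore at most twice its largest term, and \eqref{eq:pair} gives
\[
\sum_{(a,\lambda)\in\mathcal P_0}\frac2a(z-\lambda)_+\leq2z\sum_{(a,\lambda)\in\mathcal P_0,\ \lambda<z}\frac1a\leq N_\rho\big(\sqrt{8z}\big),\qquad z\geq0 .
\]
We take $z=144\Yh^2$ and expectations. Lemma~\ref{lem:elementary} and the inequality $8\cdot144\leq34^2$ finish the proof. \qed

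\subsection{Proof of Theorem~\ref{thm:lower}}\label{sub:lower}

Replacing $\rho$ by $x\rho$, we assume that $x=1$. The plan is the following.
\begin{enumerate}
\item We split the quantiles of $Y$ into disjoint groups, along which $J$ roughly doubles, and attach a time scale to each group.
\item With each group we build a run of increments which has a chance of producing a large oscillation at the corresponding scale.
\item We concatenate independent runs. Since the groups are disjoint, their contributions add up without exceeding the prescribed marginal law.
\end{enumerate}

\subsubsection{Splitting the quantiles}

For $i\geq0$, let $C_i:=(4^{-i-1},4^{-i}]$, let $v_i$ be the mean value of $q$ on $C_i$, and put $s_i:=v_0+\dots+v_i$ and $s_{-1}:=0$. The sequence $(v_i)$ is non-decreasing. Since $\int_{C_i}q(u)u^{-1}\dd u\leq3v_i$, we have $J\leq3s_i$ on $C_i$.

Let $i_1$ be the first index such that $v_i>0$, and $i_0:=i_1-1$. For $m\geq1$, define
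\[
i_{m+1}:=\min\ens{i:s_i\geq2s_{i_m}},\qquad G_m:=\ens{i_{m-1}+1,\dots,i_m},\qquad V_m:=\sum_{i\in G_m}v_i .
\]
Then $V_m\geq s_{i_m}/2$, so $y_m:=\sqrt{12V_m}$ tends to infinity. On $C_i$, we have $J=0$ if $i<i_1$, and $J\leq6s_{i_m}\leq y_m^2$ if $i_m\leq i<i_{m+1}$. Therefore
\begin{equation}\label{eq:discretized}
\E{N_\rho(\Yh)}\leq\sum_{m\geq1}4^{-i_m}N_\rho(y_m).
\end{equation}

Let $\mathcal M:=\ens{m:N_\rho(y_m)>0}$. For $m\in\mathcal M$, choose $\delta_m\in(0,1]$ such that
\begin{equation}\label{eq:deltam}
\rho(\delta_m)^2\leq12V_m\delta_m,\qquad\frac1{\delta_m}\geq\frac12\min\ens{N_\rho(y_m),4^{i_m}},
\end{equation}
and put $w_m:=4^{-i_m}/\delta_m$. Then $w_m\geq\frac12\min\ens{4^{-i_m}N_\rho(y_m),1}$, and \eqref{eq:discretized} gives
\begin{equation}\label{eq:sumw}
\sum_{m\in\mathcal M}w_m\geq\frac12\min\ens{1,\E{N_\rho(\Yh)}},\qquad
\sum_{m\in\mathcal M}w_m=+\infty\ \text{ if }\ \E{N_\rho(\Yh)}=+\infty .
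\end{equation}
For the second assertion, note that if $N_\rho(y_m)$ is infinite for one $m$, then it is infinite for all large $m$.

\subsubsection{The stationary sequence}

The next statement deals with several sample sizes at once, as will be needed for Theorem~\ref{thm:wip}.

\begin{Proposition}\label{prop:construction}
Let $(\mathcal M_j)_j$ be a finite or infinite sequence of disjoint, finite, non-empty subsets of $\mathcal M$. For each $j$, let $n_j$ be any integer larger than a threshold depending on $\mathcal M_j$. Then there is a strictly stationary ergodic sequence of martingale differences, with $\abs{D_1}$ distributed as $\abs Y$, such that for each $j$ the event
\[
\exists m\in\mathcal M_j,\ \exists s,t\in[0,1]:\quad0<t-s\leq\delta_m,\quad W_{n_j}(t)-W_{n_j}(s)>\rho(t-s)/10
\]
has probability at least $\frac1{288}\min\big\{1,\sum_{m\in\mathcal M_j}w_m\big\}$.
\end{Proposition}

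\begin{proof}
Each increment, or \emph{step}, has the form $\eps Q(u)$. Here $u\in(0,1]$ is a random \emph{label} and $\eps$ is a symmetric sign, independent of the label and of the past.

\emph{Stages.} For $m\in\mathcal M_j$ and $i\in G_m$, put
\[
\ell_i:=\left\lfloor\frac{n_j\delta_mv_i}{2V_m}\right\rfloor,\qquad t_i:=\frac{v_i}2\sqrt{\frac{n_j\delta_m}{2V_m}}.
\]
Stage $i$ consists of $\ell_i$ steps with independent labels, uniform on $C_i$. These steps are i.i.d. and centered, with variance $v_i>0$, and $t_i/\sqrt{\ell_iv_i}\to1/2$ as $n_j\to\infty$. A standard normal variable exceeds $1/2$ with probability larger than $0.3$. By the central limit theorem, if $n_j$ is large enough, then for each of these finitely many $i$ we have $\ell_i\geq1$, and the sum of the stage is at least $t_i$ with probability at least $1/4$.

We say that the stage is \emph{passed} if its sum is at least $t_i$ and an independent coin shows heads. The bias of the coin is chosen so that the stage is passed with probability exactly $1/4$.

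\emph{Runs.} A run of type $m$ performs the stages $i\in G_m$ in increasing order. It stops after the first stage which is not passed, or after the last stage. It is \emph{successful} if all its stages are passed, which has probability $4^{-(i_m-i_{m-1})}$. Its length is at most $n_j\delta_m/2$. By \eqref{eq:deltam}, the sum of a successful run is at least
\begin{equation}\label{eq:success}
\sum_{i\in G_m}t_i=\sqrt{\frac{n_j\delta_mV_m}8}\geq\frac{\sqrt{n_j}\,\rho(\delta_m)}{\sqrt{96}}>\frac{\sqrt{n_j}\,\rho(\delta_m)}{10}.
\end{equation}

\emph{Concatenation.} For $m\in\mathcal M_j$ and $i\in G_m$, put
\[
\kappa_m:=\frac{4^{-i_{m-1}-1}}{2n_j\delta_m},\qquad
\tau_i:=\kappa_m4^{-(i-i_{m-1}-1)}\ell_i\leq4^{-i-1},
\]
and let $\kappa_m$ and $\tau_i$ be zero for the other $m\geq1$ and $i\geq0$. Thus $\tau_i/\kappa_m$ is the mean number of steps that a run of type $m$ spends in stage $i$. We have $\tau:=\sum_i\tau_i\leq1/3$ and, looking at the first stage of each type, $\sum_{m\geq1}\kappa_m\leq\tau$.

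Let $\kappa_0:=1-\tau$. A run of type $0$ is a single step whose label has density
\[
\frac1{\kappa_0}\Big(1-\sum_{i\geq0}\frac{\tau_i}{\abs{C_i}}\mathbf 1_{C_i}\Big)\quad\text{on }(0,1].
\]
This is a probability density because $\tau_i\leq\abs{C_i}=3\cdot4^{-i-1}$. Put $\kappa:=\sum_{m\geq0}\kappa_m\in[2/3,1]$. We concatenate independent runs, each being of type $m$ with probability $\kappa_m/\kappa$. The mean length of a run is $(\kappa_0+\tau)/\kappa=1/\kappa\leq3/2$.

This procedure is driven by a Markov chain. Its state is either $o$, meaning that the next step opens a new run, or a triple made of the current stage, the number of steps already made in it, and their sum. The state $o$ is reached from every state and has mean return time $1/\kappa$. The chain therefore has a unique invariant law, namely $\kappa$ times the mean occupation measure of an excursion from $o$. We start it from this law.

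The resulting steps $(D_k)_{k\geq1}$ are strictly stationary and ergodic. They are martingale differences, since each sign is independent of the past and of the current label. The law of a label is $\kappa$ times the mean occupation measure of the labels of one run. Its density is
\[
\Big(1-\sum_i\frac{\tau_i}{\abs{C_i}}\mathbf 1_{C_i}\Big)+\sum_i\frac{\tau_i}{\abs{C_i}}\mathbf 1_{C_i}=1,
\]
so $\abs{D_1}$ has the law of $\abs Y$.

\emph{Probability of a success.} Fix $j$, and write $n:=n_j$ and $w:=\sum_{m\in\mathcal M_j}w_m$. Call a run \emph{good} if it is successful and its type is in $\mathcal M_j$. This has probability
\[
\pi=\frac1\kappa\sum_{m\in\mathcal M_j}\kappa_m4^{-(i_m-i_{m-1})}\geq\frac w{8n}.
\]
The initial state is $o$ with probability $\kappa\geq2/3$, and we condition on this event. Let $K:=\min\ens{n/12,1/(4\pi)}$ and let $k$ be an integer in $[0,K]$. By the union bound and Markov's inequality, with probability at least
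\[
1-k\pi-3k/n\geq1/2
\]
the first $k$ runs contain no good one and have total length at most $n/2$. Independently, run number $k+1$ is good with probability $\pi$, and it then ends by time $n$.

These events are disjoint for different $k$, and there are at least $K$ values of $k$. Hence the first $n$ steps contain a whole good run with probability at least
\[
\frac23\cdot\frac{K\pi}2\geq\frac13\min\ens{\frac w{96},\frac14}\geq\frac{\min\ens{1,w}}{288}.
\]
By \eqref{eq:success} and the monotonicity of $\rho$, the endpoints of such a run, divided by $n$, provide the required $s$ and $t$.
\end{proof}

\subsubsection{Conclusion}

If $\mathbb E[N_\rho(\Yh)]=0$, a symmetric i.i.d. sequence satisfies \eqref{eq:lower}. Otherwise, \eqref{eq:sumw} provides a finite set $\mathcal M_1\subset\mathcal M$ such that
\[
\sum_{m\in\mathcal M_1}w_m\geq\frac13\min\ens{1,\E{N_\rho(\Yh)}}.
\]
Proposition~\ref{prop:construction}, applied to this single set, gives \eqref{eq:lower} because $3\cdot288\leq10^3$. \qed

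\subsection{Proof of the results of Subsection~\ref{sub:wip}}

\begin{proof}[Proof of Theorem~\ref{thm:wip}]
By \eqref{eq:rho}, polygonal lines belong to $\Hca_\rho^o$. Let us first check that $(W_n)_{n\geq1}$ is tight in this space if and only if
\begin{equation}\label{eq:tight}
\forall\eps>0,\quad\lim_{\delta\to0}\sup_{n\geq1}\PP\ens{\omega_\rho(W_n,\delta)>\eps}=0 .
\end{equation}
The condition is necessary because, by Dini's theorem, $\omega_\rho(\cdot,\delta)\to0$ uniformly on compact sets. It is sufficient because, for any sequence $(h_k)$ in $(0,1]$, the set
\[
\ens{w:\ w(0)=0,\ \omega_\rho(w,h_k)\leq1/k\text{ for all }k\geq1}
\]
is compact in $\Hca^o_\rho$. Indeed, it is compact for the uniform norm by the Arzel\`a--Ascoli theorem, and any two of its elements satisfy $\norm{w-w'}_\rho\leq2/k+2\norm{w-w'}_\infty/\rho(h_k)$ for all $k$.

(i)$\Rightarrow$(ii). Let $\rho_\delta$ be equal to $\rho$ on $(0,\delta]$ and to $+\infty$ on $(\delta,1]$. By Theorem~\ref{thm:upper},
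\[
\sup_{n\geq1}\PP\ens{\omega_\rho(W_n,\delta)>\eps}\leq\E{N_{\rho_\delta}\big(34\Yh/\eps\big)}.
\]
We have $N_{\rho_\delta}\leq N_\rho$, and $N_{\rho_\delta}(y)=0$ for $y<\inf_{t\leq\delta}\rho(t)/\sqrt t$. This infimum tends to infinity as $\delta\to0$, so \eqref{eq:tight} follows by dominated convergence.

(ii)$\Rightarrow$(iii). For stationary ergodic square integrable martingale differences, the finite-dimensional distributions of $W_n$ converge to those of $\norm{D_1}_2$ times a Brownian motion \cite[Theorem~23.1]{Bil}. Since evaluations generate the Borel $\sigma$-algebra of $\Hca_\rho^o$, tightness gives the convergence.

(iii)$\Rightarrow$(i). Suppose that (i) fails for some $A$. Dividing $\rho$ by $A$ does not change the topology, so we may assume that $\mathbb E[N_\rho(\Yh)]=+\infty$. We use the notation of Subsection~\ref{sub:lower}. By \eqref{eq:sumw}, $\mathcal M$ can be cut into infinitely many consecutive finite sets $\mathcal M_j$ such that $\sum_{m\in\mathcal M_j}w_m\geq1$. Since $N_\rho(y)\to+\infty$ as $y\to+\infty$, \eqref{eq:deltam} shows that $\delta_m\to0$. For each $\delta>0$, the sequence given by Proposition~\ref{prop:construction} therefore satisfies
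\[
\PP\ens{\omega_\rho(W_{n_j},\delta)>1/10}\geq1/288\quad\text{for all large }j .
\]
Thus $(W_n)_{n\geq1}$ is not tight, and it cannot converge in distribution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:examples}]
(1) Since $J(u)\geq q(eu)$, we have $\mathbb E[N_\rho(\Yh)]\geq e^{-1}\E{N_\rho(\abs Y)}$, which proves one implication. For the other one, introduce the convex function
\[
\Psi(z):=\sup_{0<\delta\leq1}\pr{\frac z{\rho(\delta)^2}-\frac1\delta}_+ .
\]
By \eqref{eq:Nproperty} and \eqref{eq:defN}, $\Psi(y^2)\leq N_\rho(y)\leq\Psi(2y^2)$. The function $N_\rho$ is finite by \eqref{eq:rho}, so the doubling assumption provides $K,b\geq1$ such that
\[
\Psi(cy^2)\leq Kc^b(1+N_\rho(y)),\qquad c\geq1,\ y\geq0 .
\]
Write $J(u)=\int_0^{+\infty}q(ue^v)\dd v$, apply Jensen's inequality for the probability measure $b^{-1}e^{-v/b}\dd v$, and integrate over $u\in(0,1)$. For $A\geq1$, this gives
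\[
\E{\Psi(A\Yh^2)}\leq\int_0^{+\infty}\frac{e^{-v/b}}b\,e^{-v}\,\E{\Psi\pr{Abe^{v/b}Y^2}}\dd v\leq K(Ab)^b\pr{1+\E{N_\rho(\abs Y)}},
\]
and (i) follows.

(2) and (3). Let $B(s):=e^s\rho(e^{-s})^2$. For large $s$, this equals $s^{2\beta}$ or $\exp(2s^\gamma)$. In both cases $B$ is eventually increasing and, with $h:=B/B'$,
\begin{equation}\label{eq:B}
B(s)=O(B(s-2\ln s)),\qquad B(s+h(s))=O(B(s)).
\end{equation}

We first show that (i) is equivalent to $J(e^{-s})=o(B(s))$. Under (i), the non-increasing function $u\mapsto N_\rho\big(A\sqrt{J(u)}\big)$ is integrable, hence smaller than $1/u$ for small $u$. This forces $A^2J(e^{-s})<B(s)$ for large $s$, and $A$ is arbitrary. Conversely, suppose that $J(e^{-s})=o(B(s))$. For each $A$ and all large $s$, \eqref{eq:B} gives $A^2J(e^{-s})<B(s-2\ln s)$. Then $N_\rho\big(A\sqrt{J(e^{-s})}\big)\leq e^s/s^2$, which is integrable at infinity with respect to $e^{-s}\dd s$.

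Next, $J(e^{-s})=\int_0^sq(e^{-v})\dd v$ is $o(B(s))$ if and only if
\begin{equation}\label{eq:derivative}
q(e^{-s})=o(B'(s)).
\end{equation}
One direction follows by integration. The other follows from $h(s)q(e^{-s})\leq J(e^{-s-h(s)})$ and \eqref{eq:B}.

In case (3), \eqref{eq:derivative} is \eqref{eq:intermediate}. In case (2), it says that $Q(u)^{1/(\beta-1/2)}=o(\ln(1/u))$ as $u\to0$, which is equivalent to \eqref{eq:log}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:U}}

For $0\leq k\leq r-1$ and $i_{k+1}<\dots<i_r\leq n$, let $T_k(i_{k+1},\dots,i_r)$ be the sum of the $H_{\mathbf i}$ over $i_1<\dots<i_k<i_{k+1}$. We show by induction on $k$ that
\[
T_k(i_{k+1},\dots,i_r)^2\conv(3n)^kY_k^2 .
\]
For $k=0$, this is the assumption. For $k\geq1$,
\[
T_k(i_{k+1},\dots,i_r)=\sum_{i<i_{k+1}}T_{k-1}(i,i_{k+1},\dots,i_r).
\]
By degeneracy, the terms of this sum are martingale differences for the filtration $\sigma(X_1,\dots,X_i,X_{i_{k+1}},\dots,X_{i_r})$. We complete them with zeros to get $n$ terms. The induction step is then the last assertion of Theorem~\ref{thm:sum}, since $\widehat{cY}=c\Yh$ for $c>0$.

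The case $k=r-1$ shows that the martingale differences $D_m:=n^{-(r-1)/2}(U_m-U_{m-1})$, $1\leq m\leq n$, satisfy $D_m^2\conv3^{r-1}Y_{r-1}^2$. Their polygonal line $W_n$ is $\sigma_n$, and Theorem~\ref{thm:upper} gives the result. \qed

\end{document}
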